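# Equilibrium Selection in Continuous-time Finite-state Mean Field Games with Discounted Payoffs: Large Deviations under Slow Revisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study where a population of $N$ players spends its time in a discounted finite-state mean field game, when policies are revised by pairwise payoff comparisons and there are no mutations. We assume irreducible state dynamics and continuous rewards that depend on the population through its state distribution. We let $N\to\infty$ and the revision rate $\varepsilon\to0$ at any relative speed, and prove upper and lower large deviation bounds. They depend on the revision protocol only through its tolerance, the loss that a reviser is willing to accept. For every such game, every relative speed, and all but countably many positive tolerances, the bounds match and give the exact rate function of the stationary distribution. At zero tolerance we obtain two-sided bounds under a finiteness condition, and the exact rate function for nondegenerate two-policy games. The selection criterion changes when $\varepsilon$ becomes exponentially small in $N$. Above that scale it counts unprofitable switches, and from that scale on it weighs them by a relative entropy. An example shows that the limits $N\to\infty$ and $\varepsilon\to0$ can select different equilibria when taken in different orders.

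## I. Introduction

In many large populations, what an individual earns depends on a private state, such as a battery level or a skill, and on the states of everybody else. Pedroso, Agazzi, Heemels and Salazar [1] gave an evolutionary model of such games with discounted payoffs, after treating average payoffs in [2]. Each player follows a deterministic policy and occasionally compares it with other policies from her current state. They introduced the mixed stationary Nash equilibrium (MSNE) and proved that strict MSNE are locally stable under the mean field dynamics. They also showed that these dynamics approximate the finite population on bounded time intervals (see also [3]), and noted that longer horizons are not covered.

> When a game has several strict MSNE, local stability supports all of them. Yet a finite population need not stay at any of them. The players' states keep fluctuating, and a large fluctuation changes which policy is best. Which outcome prevails in the long run, and does the answer depend on how the players revise?

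For static games, such questions are answered by adding rare mutations and minimizing their number over trees [4]–[6]. Bergin and Lipman [7] showed that the answer depends on the mutation model, which led to models with endogenous mistakes [8]. Payoff noise from random matching can also alter what mutations select [9]. With two strategies, the order of the small-noise and large-population limits is irrelevant for noisy best responses [10], although it can matter for imitation [11]. With more strategies, Sandholm and Staudigl treat the case in which the noise vanishes first [12], and prove a sample path principle at fixed noise [13].

The closest probabilistic results concern mean field jump processes with fixed rates [14] or in a fast environment [15]. They hold at speed $N$, and their rate functions depend on the jump rates. In the model of [1], the switch rates vanish on open sets, and we let their scale tend to zero together with $1/N$.

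This paper makes four contributions. All assume irreducible state dynamics, continuous rewards, and slow revisions. They also need state fluctuations to affect payoffs, in the sense of Assumption 2 below.

First, we bound the transition probabilities above and below, for any number of policies and classes. The upper bound holds over exponentially long horizons and assumes nothing about the attractors of the mean field dynamics. It rests on a pathwise argument that erases isolated unprofitable switches from the history of the population.

Second, we determine the rate function of the stationary distribution. It is exact for every state-coupled game and all but countably many positive tolerances. The protocols of [1] have tolerance zero. For them we obtain two-sided bounds under a finiteness condition, and we do not prove that these bounds always coincide.

Third, at tolerance zero we solve nondegenerate two-policy games exactly. For one class and any number of policies, we show that sufficiently slow revisions select a nearly absorbing equilibrium, however poor its payoffs.

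Fourth, we exhibit a game in which the two orders of limits select different strict MSNE.

### A. Notation

We write $[K]=\{1,\dots,K\}$ and denote unit vectors by $e_u$. For a vector $z$, $|z|$ is *half* its $\ell^1$ norm, so that moving one player changes a distribution by $1/N$. The letter $C$ denotes constants that do not depend on $N$ or $\varepsilon$.

## II. Model

### A. Finite Population Model

We use the model of [1].

- *Population:* The $N$ players belong to finitely many classes of fixed masses. Each class has its own finite sets of states and actions, transition kernel $\phi$, action rate $R_{\mathrm d}$, and reward $r$. We regard states and policies of different classes as distinct and omit the class index. A pair $(s,u)$ or $(u,v)$ always belongs to one class.
- *Policies:* $\mathcal U$ is the set of deterministic stationary policies, and $n$ is their number. Under $u$, a player's state has generator $Q_u=R_{\mathrm d}(\phi_u-\mathrm{Id})$, where $\phi_u(s,s')=\phi(s'|s,u(s))$.
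- *Distributions:* $X$ is the set of state-policy distributions and $\Delta$ is the set of policy distributions, both with the given class masses. The *marginal* of $\mu\in X$ is $x\in\Delta$ with $x_u=\sum_s\mu[s,u]$. The subsets attainable by $N$ players are $X_N$ and $\Delta_N$. The empirical distributions at time $t$ are $\hat\mu(t)$ and $\hat x(t)$.
- *Payoff:* For a discount factor $\beta\in(0,1)$,
$$F_u^s(\mu)=\sum_{k\ge0}\beta^k\sum_{s'}\phi_u^k(s,s')\,r(s',u(s'),\mu),$$
where $r$ depends on $\mu$ through the induced state-action distribution. As in [3], the first reward is collected in the current state.

A policy is *optimal at* $\mu$ if it maximizes $F^s_u(\mu)$ for every $s$. Rewards are *state-coupled* if they depend on $\mu$ only through the state distributions of the classes. They may still depend on the player's own action.

### B. Evolutionary Decision Model

A player in state $s$ with policy $u$ switches to $v\ne u$ at rate $\varepsilon\rho^s_{uv}(\hat\mu)$. Here $\rho^s_{uv}(\mu):=\rho_{uv}(F^s(\mu),\mu[s,\cdot])$ for a fixed revision protocol $\rho\ge0$, and $\varepsilon>0$ scales the revision clocks.

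**Definition 1 (Tolerance).** A protocol has *tolerance* $\kappa\ge0$ if it is continuous and $\rho_{uv}(F,\cdot)>0$ exactly when $F_v-F_u>-\kappa$.

Every pairwise comparison protocol [1, Definition 3] has tolerance zero. A positive tolerance lets a player accept a small loss. The switch from $u$ to $v$ is acceptable from at least one state exactly on the relatively open set
$$O^\kappa_{uv}:=\{\mu\in X: g_{uv}(\mu)>-\kappa\},\qquad g_{uv}(\mu):=\max_s\big(F^s_v(\mu)-F^s_u(\mu)\big).$$

### C. Assumptions

Throughout, $\rho$ is a protocol with tolerance $\kappa$.

**Assumption 1.** The rewards are continuous in $\mu$, and every kernel $\phi_u$ is irreducible.

Let $\eta_u$ be the stationary law of $\phi_u$. The steady state associated with $x\in\Delta$ is $\bar\mu(x)[s,u]:=x_u\eta_u(s)$. It is a *strict MSNE* if each class uses one policy, and this policy is the only optimal one at $\bar\mu(x)$. By Lemma 1 in the appendix, this agrees with the definition in [1].

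Call $(u,v)$, with $u\neq v$, an *edge* if $O^\kappa_{uv}\neq\emptyset$.

**Assumption 2.** (i) For each edge $(u,v)$ and each $x\in\Delta$, the set $O^\kappa_{uv}$ contains a point with marginal $x$. (ii) Each class has a policy $b$ such that $(u,b)$ is an edge for all $u\ne b$.

Part (i) holds for all state-coupled rewards, since any state distribution can be combined with any policy distribution. It can fail when players interact only through their actions. Part (ii) holds if $\kappa>0$. It also holds if each class has a unique optimal policy at some $\mu$, for example if a strict MSNE exists.

Let $\mathcal U^\circ$ consist of these policies $b$ and all policies reachable from them along edges. No edge leaves $\mathcal U^\circ$, and within each class it is strongly connected. We write $\Delta^\circ$, $\Delta_N^\circ$ and $X_N^\circ$ for the distributions carried by $\mathcal U^\circ$.

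## III. Transition Costs

All limits are taken along a sequence of pairs $(N,\varepsilon)$ such that
$$N\to\infty,\qquad\varepsilon\to0,\qquad N^{-1}\log(1/\varepsilon)\to\theta\in[0,\infty].\tag{1}$$
Every sequence with $N\to\infty$ and $\varepsilon\to0$ has such a subsequence. The large deviation speed is
$$a_N:=N\log(1/\varepsilon)\quad\text{if }\theta=0,\qquad a_N:=N^2\quad\text{if }\theta>0.$$

For $\mu$ with marginal $x$, define the relative entropy
$$H(\mu):=\sum_{s,u}\mu[s,u]\log\frac{\mu[s,u]}{x_u\eta_u(s)}\ \le\ \bar H:=\max_{s,u}\log\frac1{\eta_u(s)} .$$
The cheapest state fluctuation that makes a switch acceptable has entropy
$$I^\kappa_{uv}(x):=\inf\{H(\mu):\ \mu\in O^\kappa_{uv}\text{ has marginal }x\}.$$

**Definition 2 (Switch cost).** Set $c^\kappa_{uv}\equiv\infty$ if $O^\kappa_{uv}=\emptyset$. Otherwise, set
$$c^\kappa_{uv}(x):=\begin{cases}\mathbf 1\{\bar\mu(x)\notin O^\kappa_{uv}\},&\theta=0,\\[2pt] \min\{\theta,\ I^\kappa_{uv}(x)\},&\theta>0.\end{cases}\tag{2}$$

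> Many players can make a normally unacceptable switch in two ways. They can all revise during one brief fluctuation, which costs a factor $\varepsilon$ per player. Or each can revise during a fluctuation of her own, which costs a factor $e^{-NI}$ per player. Formula (2) takes the cheaper option. For $\theta=0$, the equal mutation costs that are postulated in [4], [5] are thus a consequence of the model.

**Definition 3 (Transition cost).** A *leg* is a segment in $\Delta$ from some $x$ to $x+h(e_v-e_u)$, with $h>0$. Its cost is $h$ times the supremum of $c^\kappa_{uv}$ on the segment. Let $d_\kappa(x,y)$ be the infimum of the total cost over finite chains of legs from $x$ to $y$. It is nonincreasing in $\kappa$, and we set $d_{\kappa+}:=\lim_{\kappa'\downarrow\kappa}d_{\kappa'}$.

These functions vanish on the diagonal and satisfy the triangle inequality. Any $x\in\Delta^\circ$ can be turned into any $y\in\Delta^\circ$ by at most $n$ transfers of total mass $|x-y|$, each routed along at most $n$ edges. Hence, under Assumption 2,
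$$d_{\kappa+}(x,y)\le d_\kappa(x,y)\le C_1|x-y|\quad\text{on }\Delta^\circ,\qquad C_1:=n\max\{1,\bar H\}.\tag{3}$$
In particular, the functions $d_{\kappa'}$ with $\kappa'\ge\kappa$ are uniformly Lipschitz on $\Delta^\circ\times\Delta^\circ$. They converge to $d_{\kappa+}$ uniformly there as $\kappa'\downarrow\kappa$.

Let $P$ be the transition matrix of the chain $Y_k:=\hat\mu(k/\varepsilon)$.

**Theorem 1.** *Under Assumptions 1–2 and (1), for every $\zeta>0$ there are $k_0\in\mathbb N$ and $\omega>0$ such that, for all large $N$ and all $\mu,\nu\in X_N^\circ$ with marginals $x,y$:*

*(i) $P^{k_0}(\mu,\nu)\ge\exp\big(-a_N(d_\kappa(x,y)+\zeta)\big)$;*

*(ii) $P^{k}(\mu,\nu)\le\exp\big(-a_N(d_{\kappa+}(x,y)-\zeta)\big)$ whenever $1\le k\le e^{\omega a_N}$.*

*Moreover, for large $N$ the process has a unique stationary distribution $\pi_N$. It is carried by $X^\circ_N$, and under it $|\hat\mu-\bar\mu(\hat x)|\to0$ in probability.*

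*Proof.* See Appendices B and C. ∎

## IV. Stationary Distribution

**Definition 4 (Anchors).** A finite set $\{z_1,\dots,z_K\}\subseteq\Delta^\circ$ is an *anchor set* if $\min_i d_\kappa(x,z_i)=0$ for every $x\in\Delta^\circ$.

For instance, the marginals of the strict MSNE form an anchor set if profitable switches lead from every $x$ to one of them. In general, anchors need not be equilibria.

An *$i$-tree* is a directed tree on $[K]$ in which every vertex has a path to $i$. Define
$$\Gamma_\kappa(i):=\min_{i\text{-trees }\mathcal T}\ \sum_{(j,l)\in\mathcal T}d_\kappa(z_j,z_l),\qquad V_\kappa(y):=\min_{i}\big[\Gamma_\kappa(i)+d_\kappa(z_i,y)\big],$$
and define $\Gamma_{\kappa+}$ and $V_{\kappa+}$ in the same way from $d_{\kappa+}$. We write $\pi_N(y)$ for the stationary probability that $\hat x=y$.

**Theorem 2.** *Under Assumptions 1–2 and (1), suppose that an anchor set exists. Then, uniformly in $y\in\Delta_N^\circ$,*
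$$V_{\kappa+}(y)-\min V_\kappa-o(1)\ \le\ -\frac{\log\pi_N(y)}{a_N}\ \le\ V_\kappa(y)-\min V_{\kappa+}+o(1).$$

*Proof.* See Appendix D. ∎

A generic positive tolerance removes both the hypothesis on anchors and the gap between the bounds.

**Theorem 3.** *Under Assumption 1, let the rewards be state-coupled, and fix $\theta\in[0,\infty]$. For every $\kappa>0$, an anchor set exists. For all but countably many $\kappa>0$, every protocol with tolerance $\kappa$, and every sequence (1),*
$$\max_{y\in\Delta_N^\circ}\Big\lvert\,\frac{\log\pi_N(y)}{a_N}+V_\kappa(y)-\min V_\kappa\Big\rvert\longrightarrow0 .$$
*In particular, the policy distribution concentrates near the set of minimizers of $V_\kappa$.*

*Proof.* See Appendix E. ∎

> Theorem 3 assumes no potential, monotonicity or dominance structure. The mean field dynamics may have cycles or continua of rest points, and these may vary with the protocol. The rate function is nevertheless the same for all protocols with a given tolerance, and for all action rates.

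## V. Selection under Pairwise Comparison Protocols

In this section $\kappa=0$, there is one class, and the rewards are state-coupled.

### A. Games with two policies

Let $\mathcal U=\{0,1\}$, and identify $x$ with the mass on policy $1$. Fix a state $s$ and put $D(\mu):=F^s_1(\mu)-F^s_0(\mu)$. By Lemma 1, the sign of $D$ does not depend on $s$. The game is *nondegenerate* if $D$ has a zero, $D$ takes both signs in every neighborhood of each zero, and $D(\bar\mu(x))=0$ for only finitely many $x$. Let
$$I(x):=\min\{H(\mu):\ \mu\text{ has marginal }x,\ D(\mu)=0\}.$$

**Theorem 4.** *Under Assumption 1 and (1), consider a nondegenerate state-coupled game with two policies and any protocol with tolerance zero. Then $-a_N^{-1}\log\pi_N(y)=U(y)-\min U+o(1)$ uniformly in $y\in\Delta_N$, where*
$$U(y):=\begin{cases}-\int_0^y\operatorname{sgn}D(\bar\mu(x))\,dx,&\theta=0,\\[4pt]-\int_0^y\operatorname{sgn}D(\bar\mu(x))\,\min\{\theta,I(x)\}\,dx,&\theta>0.\end{cases}$$

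*Proof.* See Appendix F. ∎

### B. Nearly absorbing equilibria

For $\theta>0$, an equilibrium is hard to leave if its state distribution hardly fluctuates. The next result makes this precise for any number of policies. It does not require an anchor set.

**Theorem 5.** *Under Assumption 1 and (1), consider a one-class state-coupled game and any protocol with tolerance zero. Let $q\in(0,1)$, and suppose that $u^\circ$ is the only optimal policy whenever the mass outside a state $s^\circ$ is at most $q$. Put $\alpha:=1-\eta_{u^\circ}(s^\circ)$ and $\underline\eta:=\min_u\eta_u(s^\circ)$. If*
$$\frac q2\,\min\Big\{\theta,\ \frac q2\log\frac1\alpha-\log2\Big\}>\log\frac1{\underline\eta},\tag{4}$$
*then $\pi_N$ converges weakly to the point mass at the strict MSNE $\bar\mu(e_{u^\circ})$.*

*Proof.* See Appendix G. ∎

The rewards enter (4) only through $q$. Once more than a mass $q$ has left $s^\circ$, they may favor other policies by any amount.

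## VI. Illustrative Example

### A. Model

Consider the following investment game.

- *States:* A player is unskilled ($0$) or skilled ($1$). Let $m$ be the mass of skilled players.
- *Skilled players:* They have one action and earn $m$. Their next state is uniform on $\{0,1\}$.
- *Unskilled players:* Under policy $0$ they wait, earn nothing, and become skilled with probability $\gamma\in(0,1/2)$. Under policy $1$ they invest, pay a fee $f>0$, and become skilled with probability $1/2$.

Under policy $1$ we have $F^1_1-F^0_1=m+f$. Waiting once therefore gains $f-\beta(\tfrac12-\gamma)(m+f)$, and $D$ has the sign of $m-m^\star$, where
$$m^\star=\frac{f}{\beta(1/2-\gamma)}-f .$$
Fix any $m^\star\in(0,1/4)$ and choose $f$ accordingly. The stationary skilled mass is $1/2$ under policy $1$ and $\alpha=2\gamma/(1+2\gamma)$ under policy $0$.

For $\alpha<m^\star$, universal waiting and universal investment are both strict MSNE. Both are locally asymptotically stable under pairwise comparison protocols [1, Theorem 6]. The investment equilibrium pays more from both states. Moreover, investing is optimal in steady state as soon as its mass exceeds
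$$x^\star=\frac{m^\star-\alpha}{1/2-\alpha}<2m^\star<\frac12 .$$

### B. Long-run behavior

Take any pairwise comparison protocol. If $\theta=0$, the function $U$ of Theorem 4 increases up to $x^\star$ and then decreases to $U(1)=2x^\star-1<0$. Investment is selected.

Now apply Theorem 5 with $s^\circ=0$, $u^\circ=0$, $q=m^\star/2$ and $\underline\eta=1/2$. For small enough $\gamma$, condition (4) holds for all $\theta>4\log2/m^\star$. Waiting is then selected, although $x^\star$ can be as small as we like.

These conclusions hold along every sequence (1) with the given $\theta$. A diagonal argument transfers them to iterated limits. In one and the same game, letting $N\to\infty$ and then $\varepsilon\to0$ selects investment, while the opposite order selects waiting.

## VII. Conclusion

In state-coupled games with irreducible state dynamics and slow revisions, the players' own state transitions supply the noise needed for long-run selection. For a generic positive tolerance, the rate function is given by a tree formula that ignores all other details of the protocol. It does depend on how slow the revisions are relative to the population size. A complete separation of time scales can therefore predict a different equilibrium from a small fixed revision rate in a very large population.

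Three questions remain open. The first is for which games with three or more policies $d_{0+}=d_0$, so that Theorem 2 is exact at tolerance zero. The second is how $\pi_N$ is distributed within the set of minimizers when that set is not a point. The third is what happens in action-coupled games that violate Assumption 2(i).

## Appendix

### A. Preliminaries

We have $N=o(a_N)$, and $a_N\le N^2$ for large $N$. Factors $e^{O(N)}$, including the number of points of $X_N$, are thus negligible at speed $a_N$.

We construct the process from independent Poisson processes. Let $\bar\rho$ bound all $\rho^s_{uv}$ on $X$, and put $\Lambda:=n\bar\rho$. Besides her action clock, each player receives *proposals* $(v,\xi)$, with $\xi\in[0,\bar\rho]$, at intensity $\varepsilon\,dt\,d\xi$ for each policy $v$ of her class. In state $s$ and with policy $u\ne v$, she accepts if $\xi<\rho^s_{uv}(\hat\mu(t-))$. Her total proposal rate is at most $\Lambda\varepsilon$.

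Let $\mu$ have marginal $x$, and let $x'\in\Delta$. We denote by $\mu^{x'}$ the distribution with marginal $x'$ and the same conditional state laws as $\mu$, taking $\eta_u$ where $x_u=0$. Then
$$|\mu^{x'}-\mu|=|x'-x|,\qquad H(\mu^{x'})\le H(\mu)+\bar H\,|x'-x|.\tag{5}$$
Pinsker's inequality reads $H(\mu)\ge2|\mu-\bar\mu(x)|^2$.

**Lemma 1.** *At each $\mu$, each class has an optimal policy $b$. If $u$ is not optimal, then $F^s_b(\mu)>F^s_u(\mu)$ for every $s$.*

*Proof.* Existence is standard [16, Sec. 6.2]. Let $r_u$ be the reward vector of $u$. By the Bellman equation, $F_b-r_u-\beta\phi_uF_b\ge0$. Multiplying this vector by $(\mathrm{Id}-\beta\phi_u)^{-1}$ gives $F_b-F_u$, so the vector is nonzero. The matrix has positive entries by irreducibility. ∎

**Lemma 2.** *For every $\zeta>0$ there are $T\ge1$, $\lambda_0>0$ and $N_0$ with the following property. Give the proposals any deterministic intensities, which may depend on the player and on time, of total rate at most $\lambda_0$ per player. Then for $N\ge N_0$, any initial configuration, $t\ge T$ and $\nu\in X_N$,*
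$$\Pr(\hat\mu(t)=\nu)\le e^{-N(H(\nu)-\zeta)}.$$
*If there are no proposals and $\nu$ has marginal $\hat x(0)$, this probability is at least $e^{-N(H(\nu)+\zeta)}$.*

*Proof.* Choose $T$ so that every ratio $e^{tQ_u}(s,s')/\eta_u(s')$ lies in $[e^{-\zeta/3},e^{\zeta/3}]$ for $t\ge T$. The lower bound follows from the method of types [17, Lemma 2.1.9], applied to the users of each policy.

For the upper bound, extend $H$ by the same formula to nonnegative vectors of mass at most one. Choose $j>0$ such that removing a mass of at most $j$ changes $H$ by at most $\zeta/3$. Condition on the configuration at time $t-T$ and on the set $J$ of players who receive a proposal in $(t-T,t]$.

The players outside $J$ keep their policies and move independently. By the method of types, their contribution to $\hat\mu(t)$ equals a given $\nu'$ with probability at most $e^{N\zeta/3-NH(\nu')}$. If $\#J\le jN$ and $\hat\mu(t)=\nu$, then $H(\nu')\ge H(\nu)-\zeta/3$. There are only polynomially many $\nu'$. Finally,
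$$\Pr(\#J>jN)\le2^N(\lambda_0T)^{jN}\le e^{-N\bar H}$$
for small $\lambda_0$. Adding the two contributions proves the claim. ∎

By Lemma 2 and Pinsker's inequality, for each $\delta>0$ there is $T\geq 1$ such that
$$\Pr\big(|\hat\mu(t)-\bar\mu(\hat x(t))|>\delta\big)\to0\tag{6}$$
uniformly in $t\ge T$ and in the initial configuration. This remains true if some proposal intensities are reduced.

### B. Proof of Theorem 1: lower bound and stationarity

A *step* is a time span $1/\varepsilon$. The number $p_0:=\inf_{t\ge1}\min_{u,s,s'}e^{tQ_u}(s,s')$ is positive. Hence, over any span of length between $1$ and $1/\varepsilon$, with probability at least $e^{-CN}$ there is no proposal and each player ends in a prescribed state. We call this a *relocation*. Relocations let us adjust the final states, and add a bounded number of steps, at negligible cost.

**Lemma 3.** *Let $(u,v)$ be an edge, let $\Omega\subseteq\Delta$ be compact, and put $\bar c:=\sup_\Omega c^\kappa_{uv}$. For every $\zeta>0$ there are $\delta>0$ and $k\in\mathbb N$ such that the following holds for large $N$. Let $\mu,\nu\in X_N$ have marginals $x$ and $y=x+h(e_v-e_u)$, with $h\ge0$. If every point of $[x,y]$ is within $\delta$ of $\Omega$, then $P^k(\mu,\nu)\ge e^{-a_N(h\bar c+\zeta)}$.*

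*Proof.* There are three cases:

- (a) $\theta=0$ and $\bar c=1$, or $0<\theta<\infty$ and $\bar c=\theta$;
- (b) $\bar c<\theta$;
- (c) $\theta=0$ and $\bar c=0$.

For each $z\in\Omega$, choose $\nu_z\in O^\kappa_{uv}$ with marginal $z$. In case (b), require $H(\nu_z)<\bar c+\zeta/4$. In case (c), take $\nu_z=\bar\mu(z)$. Choose a state $s_z$ and $\delta_z>0$ such that $\rho^{s_z}_{uv}$ is bounded away from zero within distance $6\delta_z$ of $\nu_z$. In case (b), also require $H<\bar c+\zeta/4$ there.

Finitely many of the open balls with centers $z$ and radii $\delta_z$ cover $\Omega$. Let $\delta$ be the least of their radii, and let $\rho_0>0$ be the least of the corresponding lower bounds. Cut $[x,y]$ at points of $\Delta_N$ into a bounded number of pieces of length at most $\delta$. Each piece lies within $3\delta_z$ of one of the centers $z$.

Fix a piece. Write $s=s_z$, and let $l\le\delta N$ be the number of players who must switch.

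*Case (a).* Let $x'$ be the start of the piece. Round $\nu_z^{x'}$ to a point of $X_N$ with the same marginal, and then place $l$ designated users of $u$ in state $s$. Relocate to this configuration in time $1/\varepsilon-1$.

In the remaining unit of time, require that no action clock rings. Require also that each designated player receives exactly one proposal $(v,\xi)$ with $\xi<\rho_0$, and that no other proposal occurs. By (5), the distribution stays within $5\delta_z+O(1/N)$ of $\nu_z$, so all these proposals are accepted. The probability of all this is at least
$$e^{-CN}\varepsilon^{l}.\tag{7}$$
In case (a), this equals $\exp(-a_N(\bar c\,l/N+o(1)))$.

*Case (b).* Use $l$ consecutive slots of length $1/(N\varepsilon)$. This length tends to infinity because $\theta>0$. At the start of a slot, with marginal $x'$, the same rounding gives $\nu'\in X_N$ with marginal $x'$ such that
$$\nu'[s,u]>0,\qquad\rho^s_{uv}(\nu')\ge\rho_0,\qquad H(\nu')<\bar c+\zeta/4 .$$
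Require that the slot contains exactly one proposal, and that it causes a switch from $u$ to $v$. Integrate over the time of this proposal and use the lower bound of Lemma 2 with $\zeta/4$. The probability is at least
$$e^{-\Lambda}\,\varepsilon\rho_0\Big(\frac1{N\varepsilon}-T\Big)e^{-N(\bar c+\zeta/2)}\ge e^{-N(\bar c+3\zeta/4)}.$$
Forbid proposals for the rest of the step. The piece is then crossed with probability at least $\exp(-a_N((\bar c+3\zeta/4)\,l/N+o(1)))$.

*Case (c).* Designate $l$ users of $u$. For $k'$ steps, forbid all proposals except the proposals $(v,\xi)$ with $\xi<\rho_0$ of the designated players. This event has probability at least $e^{-\Lambda k'N}$. Conditionally on it, the remaining proposals are still Poisson, and $\hat x$ stays on the piece.

Take $T$ from (6) and divide time into blocks of length $T+1$. Consider a designated player who still uses $u$ at the start of a block. At each time in the last unit of the block, with probability at least $p_0/2$ she is in $(s,u)$ and $|\hat\mu-\bar\mu(\hat x)|\le\delta$. On that event she accepts each of her proposals. She thus switches during the block with probability at least $\varepsilon\rho_0p_0/2$.

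The probability that she has not switched after $k'$ steps is therefore at most $e^{-\gamma_0k'}$, with $\gamma_0>0$ independent of $k'$. By Markov's inequality, with probability at least $1/2$ no more than $2e^{-\gamma_0k'}N$ designated players remain. Move them by the procedure of case (a). By (7), the piece is crossed with probability at least $\exp(-a_N(2e^{-\gamma_0k'}+o(1)))$.

Multiply over the pieces, taking $k'$ large in case (c), and finish with relocations. ∎

We now prove (i). Apply Lemma 3 with $\Omega=\Delta$ to the at most $n^2$ legs used for (3). For any $\zeta'>0$, this gives a $k$ such that
$$P^k(\mu,\nu)\ge e^{-a_N(C_1|x-y|+\zeta')}\qquad(\mu,\nu\in X^\circ_N).\tag{8}$$

Choose a fine finite net of $\Delta^\circ$. For each ordered pair of net points, choose a nearly optimal chain of legs. It has finite cost, so it uses only edges and stays in $\Delta^\circ$. Replace each leg by a parallel one whose endpoints lie in $\Delta_N^\circ$, within $O(1/N)$ of the original endpoints.

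Follow these legs by Lemma 3, with $\Omega$ the original leg. Use (8) to bridge the gaps between them and to join $x$ and $y$ to the net. There are finitely many legs and $d_\kappa$ is Lipschitz, so the total error can be made smaller than $\zeta$. Padding with relocations gives a common $k_0$. This proves (i).

The set $X^\circ_N$ is closed for the process, and by (i) it is irreducible. Lemma 3, applied to the edges $(u,b)$ of Assumption 2(ii), shows that it is accessible from all of $X_N$. Hence $\pi_N$ is unique and carried by $X_N^\circ$. The last claim of the theorem is (6) at stationarity. ∎

### C. Proof of Theorem 1: upper bound

Over an exponentially long horizon, a great many unprofitable switches occur. We must show that they cannot add up to a cheap transition.

Fix $\kappa'>\kappa$ and put $\sigma:=(\kappa'-\kappa)/3$. Choose $\delta\in(0,1)$ such that each $g_{uv}$ varies by at most $\sigma$ over distances at most $\delta$. Put $\iota:=2\delta^2$, and choose $\delta'>0$ with
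$$4\delta'\le\delta,\qquad4\delta'\bar H\le\delta\iota .$$

Consider a switch from $u$ to $v$, and let $x$ be the marginal just before it. The switch is *costly* if $g_{uv}(\bar\mu(x))\le-\kappa-\sigma$. Its *weight* is $c^\kappa_{uv}(x)$ if it is costly, and zero otherwise. For a costly switch, each $\mu\in O^\kappa_{uv}$ with marginal $x$ is farther than $\delta$ from $\bar\mu(x)$, and so
$$H(\mu)\ge\iota.\tag{9}$$
The weight of a costly switch is thus at least $w_0$, where $w_0:=1$ if $\theta=0$ and $w_0:=\min\{\theta,\iota\}$ otherwise.

A player with policy $u$ is *content* at marginal $x$ if $g_{uv}(\bar\mu(x))\le\sigma$ for all $v$.

**Lemma 4.** *Let $|x'-x|\le4\delta'$. If a switch from $u$ to $v$ at $x$ has weight $w$, then $c^{\kappa'}_{uv}(x')\le w$. If a user of $u$ is content at $x$, then $c^{\kappa'}_{vu}(x')=0$ for all $v\ne u$.*

*Proof.* For a switch that is not costly, $g_{uv}(\bar\mu(x'))>-\kappa-2\sigma>-\kappa'$. For a content player, $g_{vu}(\bar\mu(x'))\ge-2\sigma>-\kappa'$. The cost is zero in both cases.

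For a costly switch the claim is immediate if $\theta=0$. If $\theta>0$, take any $\mu\in O^\kappa_{uv}$ with marginal $x$, and put $\mu':=(1-\delta)\mu^{x'}+\delta\bar\mu(x')$. This point has marginal $x'$, and $g_{uv}(\mu')\ge g_{uv}(\mu)-2\sigma>-\kappa'$. By convexity, (5) and (9),
$$H(\mu')\le(1-\delta)\big(H(\mu)+4\delta'\bar H\big)\le H(\mu).$$
Hence $I^{\kappa'}_{uv}(x')\le I^\kappa_{uv}(x)$. ∎

Divide time into *windows* $[(j-1)S,jS)$ of length $S:=N^3/\varepsilon$. Let $W_j$ be the total weight of the switches in window $j$, divided by $N$.

**Lemma 5.** *There is $\gamma_1>0$ such that, for each $\lambda\in(0,1)$, all large $N$, and every initial configuration:*

*(a) a given player is never content in the first window with probability at most $e^{-\gamma_1N^3}$;*

*(b) $\mathbb E\,e^{\lambda a_NW_1}\le e^N$.*

*Proof.* (a) The triples $(x,u,b)$ such that $b$ is optimal at $\bar\mu(x)$ and $g_{ub}(\bar\mu(x))\ge\sigma$ form a compact set. On this set, $\rho^s_{ub}(\bar\mu(x))>0$ for every $s$, by Lemma 1. Hence there are $\delta_1,\rho_1>0$ with the following property. Whenever $|\hat\mu-\bar\mu(\hat x)|\le\delta_1$, a player who is not content switches at rate at least $\varepsilon\rho_1$ to a policy that is optimal at $\bar\mu(\hat x)$. For large $N$, she is content right after this switch.

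Take $T$ from (6) for $\delta_1$. We claim that the player is content at some time in $[T,T+1]$ with probability at least $\varepsilon\rho_1/4$. This is clear if she is content with probability at least $1/4$ at some fixed time in that interval. Otherwise, by (6), the number $B$ of such switches that she makes in the interval has $\mathbb EB\ge\varepsilon\rho_1/2$. Since $B$ is bounded by her number of proposals,
$$\Pr(B\ge1)\ge\mathbb EB-\mathbb E[B(B-1)]\ge\varepsilon\rho_1/2-(\Lambda\varepsilon)^2 .$$
The claim follows. Applying it to the $\lfloor S/(T+1)\rfloor$ consecutive blocks of the window proves (a).

(b) Let $Z_t$ be $\lambda a_N/N$ times the total weight up to time $t$, and put $\lambda':=(1+\lambda)/2$. For large $N$, the jump $z_t$ of $Z$ at a costly switch satisfies
$$z_t\le\lambda'\log(1/\varepsilon),\qquad z_t\le\lambda NH(\hat\mu(t-)),\qquad H(\hat\mu(t-))\ge\iota .\tag{10}$$
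The last inequality is (9). If $\theta=0$, the first two hold because $z_t=\lambda\log(1/\varepsilon)$ and $\log(1/\varepsilon)\le N\iota$. If $\theta>0$, they follow from (1) and $z_t\le\lambda N\min\{\theta,H(\hat\mu(t-))\}$.

Take $T$ from Lemma 2 with $\zeta=(1-\lambda)\iota/2$. Let $\Psi$ be the maximum of $\mathbb Ee^{Z_S}$ over initial configurations. It is finite, because $Z_S$ is bounded by a multiple of a Poisson variable. Telescoping over the costly switches gives
$$e^{Z_S}=e^{Z_T}+e^{Z_T}\sum_{T<t\le S}(e^{z_t}-1)\,e^{Z_S-Z_t}.$$
Apply the strong Markov property at each of these switches, and then use (10). With $\psi(\nu):=e^{\lambda NH(\nu)}\mathbf 1\{H(\nu)\ge\iota\}$, we obtain
$$\mathbb Ee^{Z_S}\le\mathbb Ee^{Z_T}+\Psi\,\Lambda\varepsilon N\int_T^S\mathbb E\big[e^{Z_T}\psi(\hat\mu(t))\big]\,dt .\tag{11}$$

By (10), $e^{Z_T}\le\varepsilon^{-\lambda'\Pi}$, where $\Pi$ is the number of proposals in $[0,T]$. The mean of $\varepsilon^{-\lambda'\Pi}$ is at most $\exp(\Lambda NT\varepsilon^{1-\lambda'})=e^{o(N)}$. Reweighting the law by this variable and normalizing multiplies the proposal intensities on $[0,T]$ by $\varepsilon^{-\lambda'}$, and changes nothing else.

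The new rates still tend to zero, so Lemma 2 applies to the reweighted law. Summing over the polynomially many $\nu$ gives, for all $t\ge T$,
$$\mathbb E\big[e^{Z_T}\psi(\hat\mu(t))\big]\le e^{o(N)}e^{-N(1-\lambda)\iota/2}.$$
Since $\varepsilon NS=N^4$, inequality (11) yields $\Psi\le e^{o(N)}+\Psi/2$ for large $N$. This proves (b). ∎

The next lemma is deterministic. It says that the cost of a transition must be paid within boundedly many windows, however long the transition takes.

**Lemma 6 (Erasure).** *Put $M_0:=\lceil C_1/(\delta'w_0)\rceil$ and $M:=3M_0+2$, and let $N\ge1/\delta'$. Consider a trajectory in $X_N^\circ$ and a time $t$ in window $m$. Suppose that every player is content at some time in each of the windows $1,\dots,m-1$. Then there is a set $\mathcal K\subseteq[m]$ of at most $M$ windows with*
$$\sum_{j\in\mathcal K}W_j\ge d_{\kappa'}(\hat x(0),\hat x(t)).$$

*Proof.* Call window $j\in[m]$ *heavy* if $W_j>\delta'w_0$, and *light* otherwise. A light window contains at most $\delta'N$ costly switches. If there are at least $M_0$ heavy windows, any $M_0$ of them will do, by (3). Otherwise, let $\mathcal K$ consist of the heavy windows, their neighbors in $[m]$, and the last two windows.

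For each player $i$ and each $j<m$, choose a time $t^i_j>0$ in window $j$ at which she is content. The trajectory is right-continuous and piecewise constant, so these times can be taken distinct from each other and from all switching times. Set $t^i_0=0$ and $t^i_m=t$. Her $j$th *episode* is $(t^i_{j-1},t^i_j]$, which lies in windows $j-1$ and $j$. We *erase* this episode if all of the following hold:

- $j<m$;
- neither window $j-1$ nor window $j$ is heavy;
- the episode contains a costly switch of player $i$.

Give each player a twin, who starts with the same policy. In an episode that is not erased, the twin copies every switch of the player. In an erased episode, the twin keeps her policy until time $t^i_j$, and then adopts the player's policy in one move. The two agree at the end of every episode. The twins' policy distribution $\tilde x$ therefore follows a chain of legs of length $1/N$ from $\hat x(0)$ to $\hat x(t)$.

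Suppose that a player differs from her twin at some time in window $j$. She is then in an erased episode, so she makes a costly switch in a light window among $j-1,j,j+1$. Hence $|\tilde x-\hat x|\le3\delta'$ at all times. Each leg of the twins thus lies within $4\delta'$ of the value of $\hat x$ just before the move.

By Lemma 4, a copied switch of weight $w$ costs at most $w/N$ at tolerance $\kappa'$. The move that ends an erased episode costs nothing, because it adopts the policy of a content player. Finally, a costly switch is copied only in a last episode, or in an episode $j$ such that window $j-1$ or window $j$ is heavy. All such switches lie in windows of $\mathcal K$. The chain therefore costs at most $\sum_{j\in\mathcal K}W_j$. ∎

To prove (ii), take $t=k/\varepsilon$, so that $m\le k+1$. By Lemma 5(a), the hypothesis of Lemma 6 fails with probability at most $mNe^{-\gamma_1N^3}$. For a fixed set $\mathcal K$ of at most $M$ windows, Lemma 5(b) and the Markov property give
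$$\mathbb E\exp\Big(\lambda a_N\sum_{j\in\mathcal K}W_j\Big)\le e^{MN}.$$
There are at most $(m+1)^M$ such sets. Markov's inequality yields
$$P^k(\mu,\nu)\le(k+2)^Me^{MN}e^{-\lambda a_Nd_{\kappa'}(x,y)}+(k+1)Ne^{-\gamma_1N^3}.$$

Choose $\kappa'$ so that $d_{\kappa'}\ge d_{\kappa+}-\zeta/4$ on $\Delta^\circ\times\Delta^\circ$. This fixes $M$. Then choose $\lambda$ with $(1-\lambda)C_1\le\zeta/4$, and put $\omega:=\zeta/(4M)$. Since $a_N\le N^2$, the second term is negligible for $k\le e^{\omega a_N}$, and (ii) follows. ∎

### D. Proof of Theorem 2

We reduce the chain to the anchors, as in Freidlin and Wentzell [18, Chap. 6].

**Lemma 7.** *Let $A\subseteq X_N^\circ$ depend on $N$. Suppose that, uniformly, the marginal of each point of $X_N^\circ\setminus A$ can be joined to the marginal of some point of $A$ at $d_\kappa$-cost $o(1)$. Put*
$$\tau:=\min\{k\ge1:Y_k\in A\},\qquad G(\mu,\nu):=\mathbb E_\mu\sum_{k=1}^\tau\mathbf 1\{Y_k=\nu\}.$$
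*Then, uniformly in $\mu,\nu\in X_N^\circ$ with marginals $x,y$,*
$$\mathbb E_\mu\tau=e^{o(a_N)},\qquad G(\mu,\nu)\le e^{-a_N(d_{\kappa+}(x,y)-o(1))}.$$

*Proof.* Fix $\zeta>0$ and take $\omega\le\zeta$ as in Theorem 1(ii). By Theorem 1(i) with accuracy $\omega/3$, there is $k_0$ such that the chain enters $A$ within $k_0$ steps, from any point outside $A$, with probability at least $e^{-\omega a_N/2}$. Thus
$$\Pr(\tau>1+jk_0)\le\exp(-je^{-\omega a_N/2}),\qquad\mathbb E_\mu\tau\le1+k_0e^{\omega a_N/2}.$$
The times $k>e^{\omega a_N}$ contribute a doubly exponentially small amount to $G$. By Theorem 1(ii), the other times contribute at most $e^{-a_N(d_{\kappa+}(x,y)-2\zeta)}$. Since $\zeta$ is arbitrary, the lemma follows. ∎

Choose distinct $\mu_i\in X^\circ_N$ whose marginals tend to $z_i$, and let $A=\{\mu_1,\dots,\mu_K\}$. Lemma 7 applies by Definition 4 and (3). The cycle formula for stationary distributions gives
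$$\pi_N(\nu)=\sum_i\pi_N(\mu_i)\,G(\mu_i,\nu).\tag{12}$$
Summing over $\nu$ shows that $\pi_N(A)=e^{-o(a_N)}$.

The matrix $p_{ij}:=G(\mu_i,\mu_j)$ is stochastic, with stationary law $\pi_N(\mu_i)/\pi_N(A)$. Fix $\zeta>0$, take $k_0$ from Theorem 1(i), and put $\bar p:=k_0^{-1}\sum_{l=1}^{k_0}p^l$. This matrix has the same stationary law.

A visit to $\mu_j$ at time $k_0$ is one of the first $k_0$ returns to $A$, so $k_0\bar p_{ij}\ge P^{k_0}(\mu_i,\mu_j)$. Together with Lemma 7 and the triangle inequality, this gives
$$e^{-a_N(d_\kappa(z_i,z_j)+\zeta+o(1))}\le\bar p_{ij}\le e^{-a_N(d_{\kappa+}(z_i,z_j)-o(1))}.$$

By the Markov chain tree theorem [18, Chap. 6, Lemma 3.1], the stationary weight of $i$ is proportional to the sum over $i$-trees of the products of $\bar p$ along their arcs. Since $\zeta$ is arbitrary,
$$\Gamma_{\kappa+}(i)-\min\Gamma_\kappa-o(1)\le-\frac{\log\pi_N(\mu_i)}{a_N}\le\Gamma_\kappa(i)-\min\Gamma_{\kappa+}+o(1).$$

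Now bound $\pi_N(\nu)$ above by (12) and Lemma 7. Bound it below by $\pi_N(\mu_i)P^{k_0}(\mu_i,\nu)$ and Theorem 1(i). Note that $\min V_\kappa=\min\Gamma_\kappa$, and likewise for $\kappa+$. Summing over the polynomially many $\nu$ with marginal $y$ completes the proof. ∎

### E. Proof of Theorem 3

Let $\kappa>0$. Assumption 2 holds, and $\mathcal U^\circ$ contains every policy that is optimal at some $\mu$.

*Anchors.* Choose $\delta\in(0,1)$ such that each $g_{uv}$ varies by less than $\kappa$ over distances at most $2\delta$. For $x\in\Delta^\circ$, let $b(x)\in\Delta^\circ$ put each class on one policy that is optimal at $\bar\mu(x)$. Given $x^0,y^0\in\Delta^\circ$ with $|y^0-x^0|<\delta$, define
$$x^{j+1}=(1-\delta)x^j+\delta\,b(x^j),\qquad y^{j+1}=(1-\delta)y^j+\delta\,b(x^j).$$
Then $|y^j-x^j|\le(1-\delta)^j\delta$.

The move from $y^j$ to $y^{j+1}$ consists of legs of total length at most $\delta$, all leading to policies that are optimal at $\bar\mu(x^j)$. These legs stay within $2\delta$ of $x^j$, so they cost nothing. Let $z$ be a limit point of $(x^j)$, which does not depend on $y^0$. By (3),
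$$d_\kappa(y^0,z)\le C_1\liminf_j|y^j-z|=0 .$$
One point $z$ thus serves the whole $\delta$-ball around $x^0$. Finitely many such balls cover $\Delta^\circ$, which gives an anchor set.

*Matching bounds.* Take a countable subset of $\Delta$ that is dense in every face. For each pair $x,y$ in it, the monotone function $\kappa\mapsto d_\kappa(x,y)\in[0,\infty]$ has countably many discontinuities. If $\kappa$ avoids all of them, then $d_{\kappa+}=d_\kappa$ on a dense subset of $\Delta^\circ\times\Delta^\circ$. Both functions are Lipschitz there, so they coincide. The result follows from Theorem 2. ∎

### F. Proof of Theorem 4

By Lemma 1, $g_{01}$ has the sign of $D$ and $g_{10}$ has the opposite sign. Both $(0,1)$ and $(1,0)$ are edges, so Assumption 2 holds and $\Delta^\circ=[0,1]$. The endpoints and the zeros of $D(\bar\mu(\cdot))$ form an anchor set.

For each $\kappa\ge0$, the switch costs are bounded. They are upper semicontinuous by (5) and the openness of $O^\kappa_{uv}$. Their upper Darboux sums therefore converge to their integrals. Every chain from $x$ to $y>x$ covers $[x,y]$ by increasing legs, and similarly in the other direction. Hence
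$$d_\kappa(x,y)=\int_x^yc^\kappa_{01},\qquad d_\kappa(y,x)=\int_x^yc^\kappa_{10}\qquad(x<y).$$

Let $\kappa\downarrow0$. If $\theta=0$, then $c^\kappa_{uv}\uparrow c^0_{uv}$ outside a finite set. If $\theta>0$, compactness shows that $I^\kappa_{uv}(x)$ increases to the minimum of $H$ over the points with marginal $x$ and $g_{uv}\ge0$.

This minimum equals $I^0_{uv}(x)$. Indeed, by nondegeneracy a point with $g_{uv}=0$ is a limit of points with $g_{uv}>0$. Their state distributions can be reproduced by changing only the states of a vanishing mass of players, which preserves the marginal $x$. In both cases, monotone convergence gives $d_{0+}=d_0$.

If $g_{uv}(\bar\mu(x))<0$, moving toward $\bar\mu(x)$ lowers $H$, so the minimum is attained where $D=0$ and equals $I(x)$. The reverse switch costs nothing at such an $x$. It follows that, for all $x,y$,
$$d_0(x,y)-d_0(y,x)=U(y)-U(x).$$
Reversing the path from $j$ to $i$ is a bijection from $i$-trees to $j$-trees. Hence $\Gamma_0(i)-U(z_i)$ is a constant $C_2$, and
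$$V_0(y)=C_2+\min_i\big[U(z_i)+d_0(z_i,y)\big]=C_2+U(y)+\min_id_0(y,z_i)=C_2+U(y).$$
Theorem 2 completes the proof. ∎

### G. Proof of Theorem 5

We compare the costs of leaving and of reaching the equilibrium, in the manner of Ellison [6]. Assumption 2 holds with $b=u^\circ$. Put $z:=e_{u^\circ}$ and $\mathcal B:=\{x\in\Delta:x_{u^\circ}\ge1-q/2\}$. Let $\chi$ be the minimum in (4). Since $\chi>0$, we have $\theta>0$ and $\alpha<2^{-2/q}\le q/2$.

*Reaching $z$.* For $x\in\mathcal B$, the steady state $\bar\mu(x)$ has mass at most $q/2+\alpha\le q$ outside $s^\circ$. So $u^\circ$ is the only optimal policy there, and $d_0(x,z)=0$. For arbitrary $x$, placing all players in $s^\circ$ makes $u^\circ$ the only optimal policy and has entropy at most $\log(1/\underline\eta)$. Hence
$$d_0(x,z)\le\log(1/\underline\eta).\tag{13}$$

*Leaving $z$.* By Lemma 1 and compactness, for small $\kappa'>0$ every $\mu\in O^{\kappa'}_{u^\circ v}$ has mass greater than $q$ outside $s^\circ$. If its marginal is in $\mathcal B$, then users of $u^\circ$ account for more than $q/2$ of this mass. Merging all states other than $s^\circ$ can only lower the relative entropy, so $H(\mu)\ge\frac q2\log\frac1\alpha-\log2$. Thus $c^{\kappa'}_{u^\circ v}\ge\chi$ on $\mathcal B$, and
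$$d_{0+}(z,y)\ge\chi\min\{q/2,\ 1-y_{u^\circ}\}.\tag{14}$$

*Conclusion.* Fix $\mu_1\in X_N^\circ$ with marginal $z$. Apply Lemma 7 to the set $A$ consisting of $\mu_1$ and all points of $X_N^\circ$ with marginal outside $\mathcal B$. By (14),
$$\Pr\nolimits_{\mu_1}(Y_\tau\ne\mu_1)\le e^{-a_N(\chi q/2-o(1))}.$$
By (13) and Theorem 1(i), the expected time to hit $\mu_1$ from any point of $X_N^\circ$ is at most $e^{a_N(\log(1/\underline\eta)+o(1))}$.

The probability $\pi_N(\nu)$ is at most the expected number of visits to $\nu$ during an excursion from $\mu_1$. Splitting the excursion at $\tau$ gives, for $\nu$ with marginal $y$,
$$\pi_N(\nu)\le e^{-a_N(d_{0+}(z,y)-o(1))}+e^{-a_N(\chi q/2-\log(1/\underline\eta)-o(1))}.$$
By (4) and (14), the marginal concentrates at $z$. The last claim of Theorem 1 then gives convergence to the point mass at $\bar\mu(z)$. ∎
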